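# Distributed proximal random reshuffling with limited memory and data traffic: the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed finite-sum optimization, agents usually either reshuffle only their own samples or redistribute all samples after every epoch. This paper determines how much data has to move. We study the distributed proximal gradient algorithm with random reshuffling for $m$ agents and $N=mn$ samples, when each agent may store $rn$ samples and load $qn$ samples during $T\gtrsim\log N$ epochs. For strongly convex problems with $M$-Lipschitz Hessians, the best worst-case mean squared error over data-independent schedules and step-sizes of order at most $1/n$ is

$$\Theta\Big(\frac{1}{PT^2}+\frac{\beta^2}{T^2}+\frac{1}{NT^3}+\frac{M^2}{n^2T^4}\Big),\qquad P=\min\{N^2,\ mn^2rq\}.$$

Here $\beta$ bounds the gradient of the smooth part at the solution, and $P$ is the order of the number of sample pairs that can ever meet at one agent. The rate is attained over time-varying networks. In particular, moving one sample per agent per epoch on average is as good as global shuffling. So is storing the data $\sqrt m$ times and never moving it.

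## I. Introduction

Regularized finite-sum minimization is the standard form of supervised learning, and large instances are solved by networks of agents that each hold part of the data. Two kinds of information can travel through such a network: estimates of the decision variable and training samples. The effect of limiting the first kind has been studied at length. The second kind is often more expensive, and much less is known about it.

Random reshuffling (RR) visits every sample once per epoch in a random order. For one machine with $n$ samples and a constant step-size, Safran and Shamir [2] proved the lower bound $\Omega(\frac1{n^2T^2}+\frac1{nT^3})$ on quadratics. Mishchenko, Khaled and Richtárik [3] handled a non-smooth regularizer with one proximal step per epoch. Li [4] recently showed that, under a Lipschitz Hessian, this method has error $\tilde{\mathcal O}(\frac{\beta^2}{T^2}+\frac1{n^2T^2}+\frac1{nT^3})$, which is sharp up to logarithms for constant step-sizes. These rates concern a single machine.

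For multi-agent networks, Jiang, Zeng, Sun, Chen and Xie [1] proposed DPG-RR, in which a local pass is followed by multi-step consensus and one proximal step. Yun, Rajput and Sra [5] analyzed local RR without a regularizer. With one averaging step per epoch, their rate is $\tilde{\mathcal O}(\frac1{nT^2})$ plus a heterogeneity term. It does not improve with $m$, and it is tight when only the gradients are Lipschitz. For sampling with replacement, smooth or similar Hessians are known to reduce the bias of local steps [6], [7]. In all these works, the allocation of data to agents is fixed.

DPG-RR uses *local shuffling*, where samples never move, because *global shuffling* transfers almost the whole data set in every epoch. Meng et al. [8] compared the two procedures for gradients synchronized at every step. They gave upper bounds only, with terms that do not vanish as $T$ grows. Experiments in [9] suggest that exchanging a small part of the data often suffices. This raises the question studied here: *what does DPG-RR lose by keeping the data in place, and what is the least storage and data traffic that recovers the loss?*

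The paper makes three contributions.

- We give a version of DPG-RR for every memory and traffic budget and bound its error over time-varying networks, with no logarithmic factors. For plain local shuffling of randomly split data with $\beta=0$, the leading term is $\frac1{mn^2T^2}$. Under a Lipschitz Hessian, this improves the rate of [5] by a factor $N$.
- We prove a matching lower bound for each of the four terms of the rate. It covers all data-independent ways of placing, moving and ordering the samples, and it allows varying step-sizes. The term $\frac1{PT^2}$ already appears for one-dimensional least squares.
- We deduce that memory and traffic matter only through the product $rq$, and we find the budget at which global shuffling is matched.

The underlying reason is that local steps couple the samples in pairs, although the objective has no pairwise terms. Counting the pairs that meet in memory is a classical argument for $N$-body computations [10], and repartitioning is known to reduce the variance of distributed pairwise statistics [11]. Both ideas are used below. To our knowledge, they have not been connected with the convergence rate of RR.

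Section II collects preliminaries. Section III states the model, the algorithm and the main theorems, which are proved in Section IV. Section V works out a small example, and Section VI concludes. Supporting proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$ and identify the agents with the integers modulo $m$, denoted by $\mathbb Z_m$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the all-ones vector, and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. A *sign vector* $\xi$ has independent uniform entries in $\{-1,1\}$, and $\bar\xi$ is their average. The letter $c$ denotes positive absolute constants. The letter $C$ denotes constants that depend only on $\mu,L,G,D$ and $\max\{M,1\}$ from Assumption 3.1.

### B. Proximal Operator

For a closed proper convex function $\phi$ and $\eta>0$, let
$$\operatorname{prox}_{\eta,\phi}(x)=\operatorname{argmin}_z\Big\{\phi(z)+\tfrac1{2\eta}\|z-x\|^2\Big\}.$$
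This map is nonexpansive. If $x_*$ minimizes $f+\phi$ with $f$ differentiable, then $x_*=\operatorname{prox}_{\eta,\phi}(x_*-\eta\nabla f(x_*))$.

### C. Random Transpositions

Let $Z$ be a uniformly random bijection from a set of $N$ cells onto $[N]$. For a vector-valued function $Y(Z)$, let $\delta_{pp'}Y$ be the change in $Y$ when the contents of cells $p$ and $p'$ are exchanged. The spectral gap of the random transposition walk gives the following inequality.

**Proposition 2.1** ([12]). With the sum taken over unordered pairs of cells,
$$\operatorname{Var}Y\le\frac1{2N}\sum_{\{p,p'\}}\mathbb E\|\delta_{pp'}Y\|^2.$$

## III. Problem Description and Algorithm Design

For $m\ge1$, $n\ge2$ and $N=mn$, consider
$$\min_{x\in\mathbb R^d}F(x)=f(x)+\phi(x),\qquad f=\frac1N\sum_{a=1}^Nf_a.\tag{1}$$
This is the objective of [1] divided by $n$. All agents know $\phi$ and start from the same point $x_0$.

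**Assumption 3.1.**

(a) The function $\phi$ is closed, proper and convex. Problem (1) has a minimizer $x_*$ with $\|x_0-x_*\|\le D$ and $\|\nabla f(x_*)\|\le\beta$.

(b) On the ball $\|x-x_*\|\le3D$, each $f_a$ is twice differentiable, $\|\nabla f_a\|\le G$, $\|\nabla^2f_a\|\le L$, and $\nabla^2f_a$ is $M$-Lipschitz.

(c) On the same ball, $\nabla^2f\succeq\mu I$ with $\mu>0$.

The components need not be convex. Examples include $\ell_1$-regularized least squares and logistic regression when the features span $\mathbb R^d$.

**Assumption 3.2.** The weight matrices of the undirected time-varying network are doubly stochastic. Their diagonal entries and edge weights are bounded below by a positive constant. For some $B$, the union of any $B$ consecutive graphs is connected.

By [13, Proposition 1], there are then $\Gamma\ge1$ and $\Xi\in(0,1)$ such that every entry of a product of $k$ consecutive weight matrices is within $\Gamma\Xi^k$ of $1/m$.

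**Definition 3.1.** A *schedule* gives each agent $j$ in each epoch $t$ a list $\mathbf a_{j,t}=(a_{j,t}^1,\dots,a_{j,t}^n)$, such that the $m$ lists of an epoch contain every sample exactly once. It may be random, but its law does not depend on the functions in (1).

For integers $1\le r\le q$, the schedule has *budget* $(r,q)$ if it can always be carried out under the following rules. Each agent holds at most $rn$ samples at a time and loads no samples during an epoch. It loads at most $qn$ samples in total, including its initial data.

Local shuffling has budget $(1,1)$, and global shuffling has budget $(1,T)$. Given a schedule and step-sizes $\gamma_t$, put $\eta_t=n\gamma_t$. The DPG-RR iteration is
$$
\begin{aligned}
x_{j,t}^0&=x_{j,t},\qquad x_{j,t}^{i}=x_{j,t}^{i-1}-\gamma_t\nabla f_{a_{j,t}^i}(x_{j,t}^{i-1}),\quad i\in[n],\\
x_{j,t+1}&=\operatorname{prox}_{\eta_t,\phi}\Big(\sum_{l}\lambda_{jl,t}\,x_{l,t}^n\Big),
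\end{aligned}\tag{2}
$$
where $(\lambda_{jl,t})$ is the product of the weight matrices used in epoch $t$.

The schedule below places the samples in an $m\times n$ table and lets each agent store up to $r$ rows. All random draws are independent and come from a seed shared by the agents.

> **Algorithm 1: DPG-RR with budget $(r,q)$, for agent $j$**
>
> (S.1) Initialization: set $x_{j,0}=x_0$, $K=\lfloor q/r\rfloor$ and $\ell=\lceil T/K\rceil$.
>
> (S.2) For $t=0,\dots,T-1$:
>
> 1. If $\ell$ divides $t$, start a new *phase*. Draw a uniform bijection $Z:\mathbb Z_m\times[n]\to[N]$ and uniform offsets $\alpha_1,\dots,\alpha_r\in\mathbb Z_m$. Replace the stored data by rows $j+\alpha_1,\dots,j+\alpha_r$ of $Z$.
> 2. Draw a uniform permutation $\pi_t$ of $[n]$ and uniform indices $\kappa_t^1,\dots,\kappa_t^n\in[r]$.
> 3. Set $a_{j,t}^i=Z(j+\alpha_{\kappa_t^i},\pi_t^i)$ and apply (2).

At step $i$, the agents together read column $\pi_t^i$ exactly once. There are at most $K$ phases, so the schedule has budget $(r,q)$.

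**Remark 3.1.** For $r=q=1$, this is the sampling rule of [1] on randomly split data. Independent and identically distributed data are already split in this way. The permutation in [1] is common to all agents, and this is what allows overlapping memories to cover the data without repetition. Shifts of a common permutation are also used in [5], for agents with nearly identical data sets.

Define
$$P=\min\{N^2,mn^2rq\},\qquad \mathcal R=\frac1{PT^2}+\frac{\beta^2}{T^2}+\frac1{NT^3}+\frac{M^2}{n^2T^4}.$$
We use step-sizes that are first constant and then decreasing, as in [14]:
$$\eta_0=\min\Big\{1,\frac{\mu D}{2LG},\frac{\mu}{2(L^2+MG)}\Big\},\qquad\frac1{\eta_t}=\frac1{\eta_0}+\frac\mu{16}\max\Big\{t-\frac T2,0\Big\}.\tag{3}$$

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold. Run Algorithm 1 with the step-sizes (3) and $k$ communication steps per epoch, where $m\Gamma\Xi^k\le1/(9NT^2)$. Then every agent satisfies
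$$\mathbb E\|x_{j,T}-x_*\|^2\le C\big(e^{-\mu\eta_0T/2}+\mathcal R\big).$$

**Theorem 3.2.** Let $\beta,M\in[0,1]$, and let the averaging in (2) be exact, that is, $\lambda_{jl,t}=1/m$. Take any schedule with budget $(r,q)$ and any deterministic step-sizes $\gamma_t\in(0,1/n]$. There is a problem satisfying Assumption 3.1 with $(\mu,L,G,D)=(\frac12,2,7,1)$ for which
$$\mathbb E\|x_{j,T}-x_*\|^2\ge c\,\mathcal R.$$
This problem has $d\le2$, strongly convex components and a Lipschitz regularizer. Moreover, the lower bound $c/(PT^2)$ holds for a problem with $d=1$, quadratic components and $\phi=0$.

**Corollary 3.1.** For the problem class and step-size range of Theorem 3.2, and for $T\ge C\log N$, the minimax error with budget $(r,q)$ is $\Theta(\mathcal R)$. Its ratio to the minimax error with an unlimited budget is
$$\Theta\Big(1+\frac{P_*}{mn^2rq}\Big),\qquad P_*=\min\Big\{N^2,\ NT,\ \frac1{\beta^2},\ \frac{n^2T^2}{M^2}\Big\},$$
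where $1/0=\infty$.

*Proof.* For such $T$, the exponential term is at most $(NT)^{-2}\le\mathcal R$. Also, $T^2\mathcal R=\Theta\big(1/P_*+1/(mn^2rq)\big)$. ∎

**Remark 3.2.** The condition $rq\gtrsim\min\{m,T/n\}$ always suffices to match an unlimited budget, and global shuffling meets it. The condition is also necessary when $\beta\le1/N$ and $T\ge M^2m/n$. In that regime:

- Local shuffling is optimal for $T\le n$. For longer runs it loses a factor of order $\min\{m,T/n\}$.
- With no extra memory and $T\ge n$, each agent needs to load $\Theta(\min\{T,N\})$ samples. This is at most of order one per epoch, against about $n$ per epoch for global shuffling.
- With no traffic after the start, memory $r=\Theta(\sqrt m)$ is sufficient for every $T$ and necessary for $T\ge N$.

On the other hand, if $\beta\ge1/(n\sqrt m)$, no data movement improves the worst-case rate.

**Remark 3.3.** Identical local data sets are not the best case for DPG-RR. With a common permutation they reduce it to one machine, for which Theorem 3.2 gives $\Omega(\frac1{n^2T^2})$. Splitting the same $N$ quadratic functions at random gives $\mathcal O(\frac1{mn^2T^2})$ for large $T$.

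**Remark 3.4.** For $m=1$, Theorem 3.1 gives the proximal rate of [4] without logarithms, although [4] needs a Lipschitz Hessian only for $f$. For unregularized quadratics on one machine, reversing the order in alternate epochs reduces the $T^{-3}$ term [15]. Theorem 3.2 shows that no data-independent order does this for general regularizers. The theorem does not cover orders chosen from the gradients, or methods with variance reduction.

## IV. Theoretical Analysis

The analysis has three parts.

(a) Split the error of an epoch into the bias of global shuffling, fresh noise, and a placement error that persists through a phase.

(b) Accumulate these errors to prove Theorem 3.1.

(c) Show that a schedule with few pairs has a large error, and prove Theorem 3.2.

### A. Errors of one epoch

Fix $\eta=n\gamma\le\eta_0$. For $\mathbf a\in[N]^n$, with repetitions allowed, let $\Psi(x;\mathbf a)$ be the result of $n$ gradient steps from $x$ along $\mathbf a$. For the lists $\mathbf a_j$ of one epoch, put
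$$\Phi(x)=\frac1m\sum_j\Psi(x;\mathbf a_j).$$
In Algorithm 1, the lists of any single epoch form a uniformly random arrangement of $[N]$. Hence $\bar\Phi(x)=\mathbb E\Phi(x)$ is the mean epoch map of global shuffling, whatever the budget. In this subsection, Assumption 3.1 holds and $\|x-x_*\|\le2D$.

**Lemma 4.1.** All inner iterates lie within $\eta G\le D$ of $x$, and $\Psi(\cdot\,;\mathbf a)$ is 2-Lipschitz. In addition:

(a) Replacing one entry $a$ of $\mathbf a$ by $b$ changes each inner iterate by at most $\Delta_1=4\gamma G$. It changes $\Psi$ by $\gamma(\nabla f_a(x)-\nabla f_b(x))$ plus a vector of norm at most $6\gamma\eta LG$.

(b) The mixed second difference of $\Psi$ under replacements at two distinct positions has norm at most $\Delta_2=32\gamma^2LG$.

(c) The map $\Phi$ is $(1-\mu\eta/2)$-Lipschitz, and $\Phi-\mathrm{id}$ is $2\eta L$-Lipschitz. The map $\operatorname{prox}_{\eta,\phi}\circ\,\Phi$ sends the ball $\|x-x_*\|\le D$ into itself. The same statements hold for $\bar\Phi$.

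*Proof.* See Appendix A. ∎

**Proposition 4.1.** With $\sigma^2=36L^2G^2/N$, we have $\operatorname{Var}\Phi(x)\le\eta^4\sigma^2$ and
$$\|\bar\Phi(x_*)-x_*+\eta\nabla f(x_*)\|\le C\eta^2\Big(\beta+\frac1N\Big)+\frac{CM\eta^3}n.$$

*Proof.* See Appendix B. ∎

The budget enters through the *placement error* $e(x)=\mathbb E[\Phi(x)\mid Z,\alpha]-\bar\Phi(x)$.

**Proposition 4.2.** We have $\mathbb Ee(x)=0$ and $\mathbb E\|e(x)\|^2\le\eta^4\nu^2$, where
$$\nu^2=\frac{1024L^2G^2}{mn^2}\Big(\frac1m+\frac3{r^2}\Big).$$

*Proof.* See Appendix C. ∎

### B. Proof of Theorem 3.1

By (3), $\eta_{t+1}\ge\eta_t(1-\mu\eta_t/16)$. Hence $\eta_{t+1}^p\ge(1-\mu\eta_t/4)\eta_t^p$ for $p\in\{1,2,3,4\}$. For constants $A_p\ge0$, induction then shows that
$$u_{t+1}\le\Big(1-\frac{\mu\eta_t}2\Big)u_t+\sum_{p=1}^3A_p\eta_t^{p+1}\quad\text{for all }t$$
implies
$$u_T\le u_0\prod_{t<T}\Big(1-\frac{\mu\eta_t}2\Big)+\frac4\mu\sum_{p=1}^3A_p\eta_T^p.\tag{4}$$
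The product is at most $e^{-\mu\eta_0T/4}$, and $\eta_T\le32/(\mu T)$.

Write $\Phi_t,\bar\Phi_t,e_t$ for the maps of epoch $t$. Starting from $y_0=x_0$, define
$$x_{t+1}=\operatorname{prox}_{\eta_t,\phi}(\Phi_t(x_t)),\qquad y_{t+1}=\operatorname{prox}_{\eta_t,\phi}(\bar\Phi_t(y_t)).$$
Both sequences stay within $D$ of $x_*$, and $y_t$ is deterministic.

*(1) The mean dynamics.* Nonexpansiveness, Lemma 4.1(c) and Proposition 4.1 give
$$\|y_{t+1}-x_*\|\le\Big(1-\frac{\mu\eta_t}2\Big)\|y_t-x_*\|+C\eta_t^2\Big(\beta+\frac1N\Big)+\frac{CM\eta_t^3}n.$$
By (4),
$$\|y_T-x_*\|\le De^{-\mu\eta_0T/4}+\frac CT\Big(\beta+\frac1N\Big)+\frac{CM}{nT^2}.\tag{5}$$

*(2) The fluctuation.* Fix a phase starting at epoch $\tau$. Set $z_\tau=x_\tau$ and $z_{t+1}=\operatorname{prox}_{\eta_t,\phi}(\bar\Phi_t(z_t))$. Let $\hat y_t$ stand for either $y_t$ or $z_t$. In both cases, $\hat y_t$ is independent of all draws in this phase.

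Put $d_t=x_t-\hat y_t$ and $\zeta_t=\Phi_t(\hat y_t)-\bar\Phi_t(\hat y_t)$. By Lemma 4.1(c),
$$
\begin{aligned}
\|d_{t+1}\|^2&\le\|\Phi_t(x_t)-\Phi_t(\hat y_t)+\zeta_t\|^2\\
&\le\big(1-\tfrac34\mu\eta_t\big)\|d_t\|^2+2\langle d_t,\zeta_t\rangle+4\eta_tL\|d_t\|\|\zeta_t\|+\|\zeta_t\|^2.
\end{aligned}
$$
Since $\eta_tL^2\le\mu/2$, the third term is at most $\frac14\mu\eta_t\|d_t\|^2+8\|\zeta_t\|^2$. Given the earlier epochs and the current $(Z,\alpha)$, the mean of $\zeta_t$ is $e_t(\hat y_t)$. Therefore
$$\mathbb E\|d_{t+1}\|^2\le\Big(1-\frac{\mu\eta_t}2\Big)\mathbb E\|d_t\|^2+2\,\mathbb E\langle d_t,e_t(\hat y_t)\rangle+9\eta_t^4\sigma^2.\tag{6}$$

First take $\hat y_t=z_t$, and let $W_t=\eta_t^{-4}\mathbb E\|x_t-z_t\|^2$. Then $W_\tau=0$. Using (6), Proposition 4.2 and $\eta_t^4/\eta_{t+1}^4\le(1-\mu\eta_t/4)^{-1}\le2$, we get
$$W_{t+1}\le W_t+4\nu\sqrt{W_t}+18\sigma^2.$$
Induction gives $\sqrt{W_{\tau+s}}\le2s\nu+\sqrt{18s}\,\sigma$.

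Next take $\hat y_t=y_t$. The vector $e_t(y_t)$ has mean zero and is independent of $z_t-y_t$. With $s=t-\tau\le T/K$, it follows that
$$2\,\mathbb E\langle x_t-y_t,e_t(y_t)\rangle=2\,\mathbb E\langle x_t-z_t,e_t(y_t)\rangle\le2\eta_t^4\nu\sqrt{W_t}\le\eta_t^4(6s\nu^2+9\sigma^2).$$
Insert this in (6) for every phase and apply (4). Since $K\ge\max\{1,q/(2r)\}$, we have $\nu^2/K\le C/P$, and so
$$\mathbb E\|x_T-y_T\|^2\le\frac{4\eta_T^3}\mu\Big(\frac{6T\nu^2}K+18\sigma^2\Big)\le\frac C{PT^2}+\frac C{NT^3}.\tag{7}$$

*(3) The network.* Put $\varepsilon=D/(3NT^2)$, $\tilde x_0=x_0$ and $\tilde x_{t+1}=\operatorname{prox}_{\eta_t,\phi}(\frac1m\sum_lx_{l,t}^n)$. We claim that
$$\|x_{j,t}-\tilde x_t\|\le\varepsilon,\qquad\|\tilde x_t-x_t\|\le2t\varepsilon\qquad(0\le t\le T).$$
Suppose this holds at $t<T$. Then $x_{j,t}$ and $\tilde x_t$ are within $2D$ of $x_*$, so every $x_{l,t}^n$ is within $3D$. Hence
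$$\|x_{j,t+1}-\tilde x_{t+1}\|\le\Big\|\sum_l\big(\lambda_{jl,t}-\tfrac1m\big)(x_{l,t}^n-x_*)\Big\|\le3Dm\Gamma\Xi^k\le\varepsilon.$$
Moreover, $\frac1m\sum_lx_{l,t}^n$ is within $2\varepsilon$ of $\Phi_t(\tilde x_t)$, and $\Phi_t$ is nonexpansive. This proves the claim at $t+1$.

Thus $\|x_{j,T}-x_T\|\le D/(NT)$. Together with (5), (7) and $P\le N^2$, this proves the theorem. ∎

### C. Proof of Theorem 3.2

All agents share one iterate $x_t$. It suffices to prove a lower bound for each of the four terms of $\mathcal R$. We fix a realization of the schedule and use random problems whose law does not depend on that realization. Averaging over the schedule then yields a fixed problem with the same bound.

*(1) The step-sizes.* For $h\in[\frac12,1]$, define
$$\rho_t(h)=(1-h\gamma_t)^n,\qquad\Lambda_t(h)=\prod_{s=t+1}^{T-1}\rho_s(h),\qquad S(h)=\sum_{t=0}^{T-1}\Lambda_t(h)\eta_t^2.$$
If $\Lambda_{-1}(1)>\frac12$, then $f_a(x)=x^2/2$, $\phi=0$ and $x_0=1$ give $x_T^2>\frac14\ge\mathcal R/16$, and we are done. Otherwise,
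$$\tfrac12\le1-\Lambda_{-1}(1)=\sum_t\Lambda_t(1)(1-\rho_t(1))\le\sum_t\Lambda_t(1)\eta_t.$$
Since $\sum_t\Lambda_t(1)\le T$, Hölder's inequality gives
$$S(1)\ge\frac1{4T},\qquad\sum_t\Lambda_t(1)\eta_t^3\ge\frac1{8T^2}.\tag{8}$$
We assume (8) from now on. We also use $(1-\gamma_t)^i\ge\frac13$ for $0\le i\le n-1$.

*(2) Counting pairs.* Let $\mathcal P$ be the set of ordered pairs of distinct samples that appear in the same list in some epoch. Both samples are in the agent's memory during that epoch. Charge the pair to the later of their two loads. Each load is charged at most $rn$ unordered pairs, and there are at most $mqn$ loads. Hence $|\mathcal P|\le2P$.

*(3) The hard problem.* Choose $h\in[\frac12,1]$ to maximize $(h-\frac12)^2S(h)$, and put $g=h-\frac12>0$. Then
$$g^2S(h)\ge S(1)/4,\qquad S(h-g/2)\le4S(h).\tag{9}$$
Set $\epsilon=g^2/4000$ and $H=\epsilon S(h)/24$. By (8) and (9), $H\ge c/T$. For a sign vector $\xi$, let
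$$f_a(x)=\tfrac12(h-\epsilon\xi_a)x^2-\theta_ax,\qquad\phi=0,\qquad x_0=0,$$
where $|\theta_a|\le2$ and $\sum_a\theta_a=0$. Assumption 3.1 holds with $x_*=0$.

For a set $E$ of samples, put $\Pi_t(E)=\prod_{a\in E}(1-h\gamma_t+\epsilon\gamma_t\xi_a)$. Let $E_{t,b}$ be the set of samples that follow $b$ in its list in epoch $t$. Unrolling (2) gives $x_T=\sum_b\theta_bw_b(\xi)$, where
$$w_b=\sum_tQ_t\,o_{t,b},\qquad Q_t=\prod_{s=t+1}^{T-1}\Big(\frac1m\sum_j\Pi_s(\mathbf a_{j,s})\Big),\qquad o_{t,b}=\frac{\gamma_t}m\big(\Pi_t(E_{t,b})-\rho_t(h)\big).$$
The term $\rho_t(h)$ can be subtracted because $\sum_b\theta_b=0$. All these polynomials in $\xi$ have nonnegative coefficients. Checking one monomial at a time gives
$$\partial_aw_b(0)\le\mathbb E[\xi_aw_b]\le\partial_aw_b(\mathbf 1).\tag{10}$$

*(4) The pair coefficients.* Evaluate the polynomials at $\xi=z\mathbf 1$ with $z\in[0,1]$, and let primes denote derivatives in $z$. Then $Q_t=\Lambda_t(h-\epsilon z)$. Every sample occurs once per epoch, so $\partial_aQ_t$ does not depend on $a$ and equals $Q_t'/N$. Thus $\partial_aw_b(z\mathbf 1)=U_b(z)+V_{ab}(z)$, where
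$$U_b=\frac1N\sum_tQ_t'\,o_{t,b},\qquad V_{ab}=\sum_tQ_t\,\partial_ao_{t,b}.$$

The polynomial $\Sigma(z)=\sum_tQ_t\eta_t^2=S(h-\epsilon z)$ has nonnegative coefficients. With $\varrho=g/(4\epsilon)\ge1$, Taylor's formula and (9) give
$$\Sigma(z)+\varrho\Sigma'(z)+\tfrac12\varrho^2\Sigma''(z)\le\Sigma(2\varrho)\le4S(h).$$
Also, $0\le o_{t,b}\le\eta_t^2/N$ and $0\le o_{t,b}'\le\epsilon\eta_t^2/N$. Therefore
$$U_b'(z)\le\frac{\Sigma''(z)+\epsilon\Sigma'(z)}{N^2}\le\frac{136\,\epsilon^2S(h)}{g^2N^2}\le\frac H{N^2}.$$
Define $c_{ab}=\mathbb E[\xi_aw_b]-U_b(0)$. By (10),
$$0\le V_{ab}(0)\le c_{ab}\le V_{ab}(1)+H/N^2.$$

The derivative $\partial_ao_{t,b}$ lies between $\epsilon\gamma_t^2/(3m)$ and $\epsilon\gamma_t^2/m$ if $a\in E_{t,b}$, and it is zero otherwise. Each epoch has $mn(n-1)/2\ge mn^2/4$ such pairs. All of them belong to $\mathcal P$, and at most $n$ lie in any row or column. So $\sum_{\mathcal P}V_{ab}(0)\ge\epsilon S(h)/12$, and the row and column sums of $V(1)$ are at most $4\epsilon S(h)/N$. It follows that
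$$\sum_{(a,b)\in\mathcal P}c_{ab}\ge2H,\qquad\sum_ac_{aa}\le\frac HN,\qquad\max_b\sum_ac_{ab}\le\frac{97H}N,\qquad\max_a\sum_bc_{ab}\le\frac{97H}N.\tag{11}$$

*(5) The choice of $\theta$.* If $P>N^2/400$, take $\theta_b=\xi_b-\bar\xi$. The terms $U_b(0)$ cancel, and (11) gives
$$\mathbb Ex_T=\sum_bc_{bb}-\frac1N\sum_{a,b}c_{ab}\le-\frac HN.$$
Hence $\mathbb Ex_T^2\ge H^2/(400P)$.

If $P\le N^2/400$, take $\theta_b=\xi_b'-\bar\xi'$ for an independent sign vector $\xi'$. The matrix $(\mathbb E[\xi_a\xi_b'x_T])_{a,b}$ is then $(\mathbb E[\xi_aw_b])_{a,b}$ with its row means removed. By Bessel's inequality, its squared Frobenius norm is at most $\mathbb Ex_T^2$.

Removing the column means as well does not increase this norm, and it eliminates $U_b(0)$. By (11), the resulting entries satisfy $\hat c_{ab}\ge c_{ab}-194H/N^2$. Since $|\mathcal P|\le N^2/200$, we get $\sum_{\mathcal P}\hat c_{ab}\ge H$. The Cauchy–Schwarz inequality now gives
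$$\mathbb Ex_T^2\ge\frac{H^2}{|\mathcal P|}\ge\frac{H^2}{2P}.$$

In both cases, $\mathbb Ex_T^2\ge c/(PT^2)$. The next proposition supplies the other three terms and completes the proof. ∎

**Proposition 4.3.** Under (8), for every schedule, each of the lower bounds $c\beta^2/T^2$, $cM^2/(n^2T^4)$ and $c/(NT^3)$ holds for some two-dimensional problem in the class of Theorem 3.2.

*Proof.* See Appendix D. ∎

## V. An Exactly Solvable Example

The role of pairs can be seen in closed form when $n=2$. Take $\phi=0$, exact averaging, a constant step-size $\gamma\le\frac12$, and $f_a(x)=\frac12h_ax^2-\theta_ax$. Let $h_a=1+\xi_a/2$ for a sign vector $\xi$, and fix $\theta_a=\pm1$ with zero sum, so that $x_*=0$. If $a'$ denotes the sample stored with $a$, local shuffling gives
$$\lim_{t\to\infty}\mathbb E[x_t\mid\xi]=-\gamma\,\frac{\sum_ah_a\theta_{a'}}{\sum_ah_a(2-\gamma h_{a'})}.$$
The denominator is of order $N$, and the numerator has mean square $N/4$. The mean squared bias is therefore of order $\gamma^2/N$.

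Under global shuffling, both sums are averaged over all partners. The numerator becomes $-\sum_ah_a\theta_a/(N-1)$, which is at most one in absolute value. The squared bias falls to $\mathcal O(\gamma^2/N^2)$, as the number of ordered pairs that meet grows from $N$ to $N(N-1)$.

## VI. Conclusion

This paper has determined the minimax rate of DPG-RR under limits on memory and data traffic, up to constants independent of $m,n,r,q$ and $T$. The budget enters the rate only through the number of sample pairs that can meet at an agent. Local shuffling is optimal for short runs or large $\beta$. In the other cases, occasional redistribution or $\sqrt m$-fold replication recovers the rate of global shuffling. The sharp dependence on the condition number remains open, as do lower bounds for step-sizes above $1/n$ and the case without strong convexity.

## VII. Appendix

### A. Proof of Lemma 4.1

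By (3), $\eta G\le D$, $\eta L\le\frac12$ and $\eta MG\le L/2$. Each step moves by at most $\gamma G$, so all inner iterates stay in the ball of Assumption 3.1. There each step is $(1+\gamma L)$-Lipschitz, and $(1+\gamma L)^n\le2$.

(a) The replacement creates a difference of at most $2\gamma G$, which later steps at most double. Write $\Psi=x-\gamma\sum_i\nabla f_{a_i}(x^{i-1})$. Evaluating the removed and inserted gradients at $x$ costs at most $2\gamma L\eta G$. The other terms change by at most $n\gamma L\Delta_1=4\gamma\eta LG$ in total.

(b) Let the positions be $i<k$. Denote the four trajectories by $x_{00},x_{10},x_{01},x_{11}$, where the subscripts record the replacements at $i$ and at $k$. Put $\delta^l=x_{11}^l-x_{10}^l-x_{01}^l+x_{00}^l$. Then $\delta^l=0$ for $l<k$, and $\|\delta^k\|\le2\gamma L\Delta_1$.

For $l\ge k$, let $J_1$ and $J_0$ be the averages of the Hessian of the next component over the segments $[x_{10}^l,x_{11}^l]$ and $[x_{00}^l,x_{01}^l]$. By (a), $\|J_1-J_0\|\le M\Delta_1$. Moreover,
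$$\delta^{l+1}=(I-\gamma J_1)\delta^l-\gamma(J_1-J_0)(x_{01}^l-x_{00}^l).$$
Hence $\|\delta^n\|\le2(2\gamma L\Delta_1+\eta M\Delta_1^2)\le32\gamma^2LG$.

(c) The Jacobian of $\Psi$ is a product of the matrices $I-\gamma\nabla^2f_{a_i}(x^{i-1})$. In its expansion, the terms with two or more Hessians have total norm at most $e^{\eta L}-1-\eta L\le\eta^2L^2$. Every sample is used once, so the Jacobian of $\Phi$ differs from $I-\eta\nabla^2f(x)$ by at most $\eta^2(L^2+MG)\le\mu\eta/2$. This gives both Lipschitz bounds.

In addition, $\|\Phi(x_*)-x_*+\eta\nabla f(x_*)\|\le\eta^2LG\le\mu\eta D/2$. With nonexpansiveness of the proximal operator, this gives invariance of the ball. These bounds on $\Phi$ are preserved by expectation, so the same argument applies to $\bar\Phi$. ∎

### B. Proof of Proposition 4.1

Exchanging two samples amounts to two replacements, and their leading terms in Lemma 4.1(a) cancel. So $\Phi(x)$ changes by at most $12\gamma\eta LG/m=12\eta^2LG/N$. Proposition 2.1 gives the variance bound.

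For the mean, we combine the exchange argument of [16] with a Taylor expansion around the mean iterate, as in [4], [6]. Let $(a_1,\dots,a_N)$ be a uniform permutation, and let $x^i$ be the inner iterates from $x_*$ along its first $n$ entries. With $\bar x^i=\mathbb Ex^i$, we have $\bar\Phi(x_*)=\bar x^n$.

For $k>i$, $\mathbb E\nabla f_{a_k}(x^i)=\mathbb E\nabla f_{a_{i+1}}(x^i)$. For $k\le i$, exchanging $a_k$ and $a_{i+1}$ shows that these two means differ by at most $L\Delta_1$. Averaging over $k\in[N]$ gives
$$\|\mathbb E\nabla f_{a_{i+1}}(x^i)-\mathbb E\nabla f(x^i)\|\le\frac{nL\Delta_1}N=\frac{4\eta LG}N.$$
At most $nN$ transpositions affect $x^i$, each by at most $2\Delta_1$. So $\operatorname{Var}x^i\le2n\Delta_1^2$, and
$$\|\mathbb E\nabla f(x^i)-\nabla f(\bar x^i)\|\le\frac M2\operatorname{Var}x^i\le\frac{16M\eta^2G^2}n.$$
Let $\vartheta$ be the sum of these two bounds, and put $u_i=\|\bar x^i-x_*+i\gamma\nabla f(x_*)\|$. Then $u_0=0$ and
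$$u_{i+1}\le(1+\gamma L)u_i+\gamma(L\eta\beta+\vartheta).$$
Thus $u_n\le2\eta(L\eta\beta+\vartheta)$, as required. ∎

### C. Proof of Proposition 4.2

For $m=1$, $e(x)=0$. So assume $m\ge2$, which gives $N\ge4$. We apply Proposition 2.1 twice, in the manner of higher-order concentration inequalities [17].

Fix $\alpha$, and let $\mathbf c$ be the list of table cells read in one epoch by a uniformly chosen agent. This list is independent of $Z$, and its entries are distinct and exchangeable. Each cell belongs to it with probability $1/m$. Put
$$Y(Z)=\mathbb E_{\mathbf c}\Psi(x;Z(\mathbf c))=\mathbb E[\Phi(x)\mid Z,\alpha],\qquad\omega_{ps}=\mathbb P(p\in\mathbf c,\ s\in\mathbf c).$$
For every $\alpha$, $\mathbb EY=\bar\Phi(x)$.

*First differences have conditional mean zero.* Condition on $Z(p)=a$ and $Z(p')=b$. Given which of $p,p'$ belong to $\mathbf c$, the list $Z(\mathbf c)$ is uniform among the repetition-free lists that contain exactly the corresponding members of $\{a,b\}$. The events "only $p$" and "only $p'$" have equal probability. So the conditional mean of $Y$ is symmetric in $a$ and $b$, which means
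$$\mathbb E[\delta_{pp'}Y\mid Z(p),Z(p')]=0.$$
Apply Proposition 2.1 to $Y$, and then conditionally to $\delta_{pp'}Y$ on the other $N-2$ cells. This gives
$$\operatorname{Var}Y\le\frac1{4N(N-2)}\sum_{\{p,p'\}}\ \sum_{\{s,s'\}\cap\{p,p'\}=\emptyset}\mathbb E\|\delta_{ss'}\delta_{pp'}Y\|^2.$$

*Second differences involve only cells that meet.* Suppose $\mathbf c$ contains $k$ of the cells $p,p'$ and $k'$ of the cells $s,s'$. The double difference of $\Psi(x;Z(\mathbf c))$ then telescopes into $kk'$ mixed differences of the kind in Lemma 4.1(b). Taking the expectation over $\mathbf c$ gives
$$\|\delta_{ss'}\delta_{pp'}Y\|\le\Delta_2(\omega_{ps}+\omega_{ps'}+\omega_{p's}+\omega_{p's'}).$$
The square of this four-term sum is at most four times the sum of the squares. Each ordered pair $(p,s)$ occurs $(N-2)(N-3)$ times in the double sum. Therefore
$$\operatorname{Var}Y\le\Delta_2^2\sum_{p\ne s}\omega_{ps}^2.\tag{12}$$

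*The meeting probabilities.* Let $\kappa_1,\dots,\kappa_4$ be independent and uniform on $[r]$, and let $\chi$ be the law of $\alpha_{\kappa_1}-\alpha_{\kappa_2}$ given $\alpha$. Distinct cells in the same column have $\omega_{ps}=0$. Cells in different columns and in rows $j,j'$ have $\omega_{ps}=\chi(j-j')/m$. Hence
$$\mathbb E_\alpha\sum_{p\ne s}\omega_{ps}^2=\frac{n(n-1)}m\,\mathbb P(\alpha_{\kappa_1}-\alpha_{\kappa_2}=\alpha_{\kappa_3}-\alpha_{\kappa_4}).$$
If some index occurs exactly once among $\kappa_1,\dots,\kappa_4$, the equality has conditional probability $1/m$. Otherwise the indices form two equal pairs, which has probability at most $3/r^2$. Substituting this and $\Delta_2=32\eta^2LG/n^2$ into (12) proves the proposition. ∎

### D. Proof of Proposition 4.3

Write $x=(u,v)$, $\rho_t=\rho_t(1)$ and $\Lambda_t=\Lambda_t(1)$, and omit $t$ within an epoch. All three problems have $x_0=x_*=0$, Hessians between $\frac12I$ and $\frac32I$, and $\|\nabla f_a(0)\|\le2$. They therefore satisfy Assumption 3.1 with the stated $\mu,L,G,D$. In (b) and (c), $\theta_a=\xi_a-\bar\xi$ for a sign vector $\xi$, so $\nabla f(0)=0$.

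(a) *The term $\beta^2/T^2$.* As in [4], identical components suffice. Take
$$f_a=\tfrac12\|x\|^2-\tfrac13uv-\beta u,\qquad\phi=3|u|.$$
An inner step is
$$u^+=(1-\gamma)u+\gamma(v/3+\beta),\qquad v^+=(1-\gamma)v+\gamma u/3,$$
and it preserves $[0,3]\times[0,1]$. A pass that starts at $u=0$ ends with $|u|\le3\eta$, so the proximal step resets $u$ to zero. Within the pass, $u^i\ge i\gamma\beta/3$. Hence
$$v_{t+1}\ge\rho_tv_t+\frac{\gamma_t}9\sum_{i=0}^{n-1}u^i\ge\rho_tv_t+\frac{\beta\eta_t^2}{108}.$$
By (8), $v_T\ge c\beta/T$.

(b) *The term $M^2/(n^2T^4)$.* Take
$$f_a=\tfrac12\|x\|^2-\theta_au-\tfrac M6(1-\cos u)\sin v,\qquad\phi=3|u|.$$
We have $(1-\cos u)\sin v=\sin v-\frac12\sin(v+u)-\frac12\sin(v-u)$. Its second and third derivatives therefore have norms at most 3 and 4, so $\nabla^2f_a$ is $M$-Lipschitz. An inner step is
$$u^+=(1-\gamma)u+\gamma\big(\theta_a+\tfrac M6\sin u\sin v\big),\qquad v^+=(1-\gamma)v+\tfrac{\gamma M}6(1-\cos u)\cos v.$$
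It preserves $[-3,3]\times[0,1]$, and the proximal step again resets $u$. On this box, $(1-\cos u)\cos v\ge u^2/10$.

Let $s_i$ be the sum of the first $i$ values $\theta_a$ in an agent's list. The recursion for $u$ gives $\gamma|s_i|\le|u^i|+2\gamma\sum_{k<i}|u^k|$. Taking Euclidean norms over $0\le i<n$ and using $\eta\le1$ gives $\gamma^2\sum_is_i^2\le9\sum_i(u^i)^2$. Moreover,
$$\sum_{i<n}\mathbb Es_i^2=\sum_{i<n}i\Big(1-\frac iN\Big)\ge\frac{n^2-1}6\ge\frac{n^2}8.$$
Thus $\mathbb Ev_{t+1}\ge\rho_t\mathbb Ev_t+cM\eta_t^3/n$. By (8), $\mathbb Ev_T\ge cM/(nT^2)$.

(c) *The term $1/(NT^3)$.* Put $\delta=1/(2\sqrt T)$ and $\mathcal K=\{(u,v):|u|\le\delta v\}$. Take
$$f_a=\tfrac12\|x\|^2-\theta_au,\qquad\phi=3\operatorname{dist}(\cdot,\mathcal K).$$
The point entering the proximal step is $(u',v')=\rho_tx_t+(\zeta_t,0)$, where
$$\zeta_t=\frac{\gamma_t}m\sum_b\theta_b(1-\gamma_t)^{|E_{t,b}|},\qquad|\zeta_t|\le2\eta_t.$$
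If $x_t\in\mathcal K$, this point is within $3\eta_t$ of $\mathcal K$, so the proximal step is the projection onto $\mathcal K$. By induction, all $x_t$ lie in $\mathcal K$. The projection satisfies $v_{t+1}\ge(v'+\delta|u'|)/(1+\delta^2)$, and $|u'|\ge|\zeta_t|-\delta\rho_tv_t$. Hence
$$v_{t+1}\ge(1-2\delta^2)\rho_tv_t+\tfrac\delta2|\zeta_t|.$$
Since $(1-2\delta^2)^T\ge\frac12$, we get $v_T\ge\frac\delta4\sum_t\Lambda_t|\zeta_t|$.

The $n$ numbers $(1-\gamma_t)^i$, $0\le i<n$, are spaced at least $\gamma_t/3$ apart. Their variance is therefore at least $\eta_t^2/144$, which gives $\mathbb E\zeta_t^2\ge\eta_t^4/(144N)$. As $\zeta_t$ is linear in $\xi$, Khintchine's inequality $\mathbb E|\zeta_t|\ge(\mathbb E\zeta_t^2/3)^{1/2}$ applies. By (8),
$$\mathbb Ev_T\ge\frac{c\,\delta S(1)}{\sqrt N}\ge\frac c{\sqrt{NT^3}}.$$

In each case, $\mathbb E\|x_T-x_*\|^2\ge(\mathbb Ev_T)^2$ gives the claim. ∎
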